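\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\finpreuve}{\hfill$\square$\medskip}

\begin{document}
\title{\bf Which $\psi$-weakly dependent neural autoregressions are strongly mixing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Autoregressions with discrete innovations are the standard reason for assuming $\psi$-weak dependence instead of mixing. We ask whether they really fail to be mixing when the autoregression function is a ReLU network. With one lag they do: for every architecture, either the stationary law is purely atomic or all the strong mixing coefficients equal $1/4$. With more lags there is a sharp threshold. Fix a finitely supported innovation law with Shannon entropy $H$, and Lipschitz coefficients with $a_1+\cdots+a_p<1$. Some ReLU network with these coefficients generates a strongly mixing process whose lag vector has a density if and only if $a_p>e^{-H}$ and $a_1+\cdots+a_{p-1}>0$. The mixing rate can then be taken geometric. For smooth autoregression functions, the first inequality alone is necessary and sufficient. An explicit mixing example has eleven hidden units and is driven by a fair die.

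\medskip

{\em Keywords:} Deep neural networks, $\psi$-weak dependence, strong mixing, affine causal models, entropy, spectral gap.

\section{Introduction}
Guarantees for deep neural networks (DNNs) trained on a time series rest on an assumption that limits the dependence in the sample. Absolute regularity is used in \cite{KFK}, and strong mixing in \cite{MS} and in part of \cite{KW2}. Kengne and Wade \cite{KW} work with the $\psi$-weak dependence of \cite{DL}, on the ground that it covers processes which are not mixing. One of their two families of examples consists of the affine causal models. With finitely many lags and no covariates, these are
\begin{equation}\label{model}
Y_t=f(X_t)+\M(X_t)\xi_t,\qquad X_t=(Y_{t-1},\ldots,Y_{t-p}),
\end{equation}
where $(\xi_t)_{t\in\Z}$ is i.i.d. and $f,\M$ satisfy a contraction condition. Nothing is assumed about the smoothness of the law of $\xi_0$.

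\medskip

We consider the well specified case, in which $f$ and $\M$ are themselves ReLU networks, and we take $\xi_0$ discrete. This is also the process that one simulates after fitting a network and resampling its residuals. \emph{Which of these models are actually outside the scope of strong mixing?}

\medskip

The classical evidence is linear. Andrews \cite{An} proved that $Y_t=aY_{t-1}+\xi_t$ is not strongly mixing when $\xi_0$ is Bernoulli and $0<a\le 1/2$. In that range the past can be recovered from the present, which is no longer so when the branches of the recursion overlap or fold. In the other direction, the usual proofs of mixing need a coupling that discrete innovations do not allow, see \cite[Section 1]{DN}. For the bootstrap, one therefore smooths the residuals \cite{FKMN} or changes the notion of dependence \cite{DN}. The closest positive results that we know come from random matrix products. Bourgain \cite{Bo} and Benoist and Quint \cite{BQ} use spectral estimates to construct finitely supported random walks with absolutely continuous stationary laws. There the maps are projective, and the law of the steps is chosen together with the maps.

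\medskip

Here the innovation law and the contraction coefficients are prescribed. We obtain the following results.

\begin{itemize}
\item[(i)] \textbf{A dichotomy for one lag}. For any depth, any width and any discrete innovation law, the process is either purely atomic and absolutely regular, or non-atomic with all its strong mixing coefficients equal to their maximal value $1/4$.

\item[(ii)] \textbf{A sharp threshold for several lags}. For additive, finitely valued innovations, we determine exactly the innovation laws and the Lipschitz coefficients for which some ReLU network generates a strongly mixing process whose input $X_t$ has a density. In particular, two lags suffice for every non-degenerate finitely supported law, including that of an arbitrarily biased coin.

\item[(iii)] \textbf{The role of the activation function}. We solve the same problem for $C^\infty$ functions. One lag then suffices, so the obstruction in (i) is due to piecewise linearity.

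\item[(iv)] \textbf{Application to explicit models}. We give a small network whose process is geometrically $\rho$-mixing, and we apply the argument for (i) to threshold, GARCH and bootstrap processes.
\end{itemize}

Sections 2 and 3 fix the networks, the notations and the assumptions. The main results are stated in Section 4 and applied in Section 5. Section 6 contains the proofs, together with the sources of the ideas that they borrow.

\section{Deep Neural Networks}
Throughout, $\sigma(x)=(x)_+=\max(x,0)$, applied coordinatewise. A ReLU network with $L$ hidden layers is a map
\[ h=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\R^p\to\R,\]
where the $A_j$ are affine. As in \cite{KW}, $\mathcal H_\sigma(L,N,B,F,S)$ is the class of networks with at most $L$ hidden layers, width at most $N$, parameters bounded by $B$, sup-norm at most $F$ and at most $S$ non-zero parameters.

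We use two elementary facts. A ReLU network is affine on each cell of a finite polyhedral partition. Conversely, a finite minimum of finite maxima of affine functions is a ReLU network, because $\max(x,y)=x+\sigma(y-x)$ and $x=\sigma(x)-\sigma(-x)$. Our negative results hold for all networks. The networks that we construct are bounded, so each belongs to some $\mathcal H_\sigma(L,N,B,F,S)$.

\section{Notations and assumptions}
\begin{itemize}
\item For $\ba=(a_1,\ldots,a_p)\in[0,\infty)^p$, $\lip(\ba)$ is the set of real functions $f$ on $\R^p$, or on a given subset, such that $|f(x)-f(x')|\le\sum_k a_k|x_k-x'_k|$.
\item $\zeta(x)=\mathrm{dist}(x,2\Z)$. This function is even, $2$-periodic and $1$-Lipschitz, and $\zeta(x)=x$ on $[0,1]$.
\item For an operator $T$ on $L^2([0,1]^p)$, $\|T\|_0$ is the norm of its restriction to the functions with zero integral.
\end{itemize}
For a stationary process, let $\mathcal F_{\le0}$ and $\mathcal F_{\ge r}$ be the $\sigma$-fields generated by the variables with indices $t\le0$ and $t\ge r$. The strong mixing coefficients are
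\[ \alpha(r)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_{\le0},\ B\in\mathcal F_{\ge r}\big\}\in[0,1/4].\]
The coefficient $\beta(r)\in[0,1]$ is the total variation distance between the joint law of this past and future and the product of their laws, and $\rho(r)$ is their maximal correlation. The process is strongly mixing, absolutely regular or $\rho$-mixing when $\alpha(r)$, $\beta(r)$ or $\rho(r)$ tends to zero. Each of the last two properties implies the first \cite{Br}. Mixing is called geometric when the coefficients are $\mathcal O(e^{-cr})$ for some $c>0$.

We consider the following assumptions on (\ref{model}).
\begin{itemize}
\item[\textbf{(B1)}] $\xi_0$ is integrable and takes countably many values, $f\in\lip(\ba)$, $\M\in\lip(\mathbf b)$, and $\sum_k(a_k+b_k\E|\xi_0|)<1$.
\item[\textbf{(B2)}] $\M\equiv1$, $\sum_ka_k<1$, and $\xi_0$ has a finite support $\A$. We then set $P(b)=P(\xi_0=b)$ and
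\[ H=-\sum_{b\in\A}P(b)\log P(b).\]
\end{itemize}
The inequality in \textbf{(B1)} is the contraction condition of \cite[Section 6]{KW}, taken in $L^1$. It holds under \textbf{(B2)} for every $f\in\lip(\ba)$. It yields a unique stationary solution, which is a function of $(\xi_s)_{s\le t}$ and is $\theta$-weakly dependent with geometrically decreasing coefficients \cite{DW}. We always consider this solution. The Markov chain $(X_t)$ has only one invariant probability, since solutions started at any two points approach each other in $L^1$.

If $Y_0$ has no atom, then $\beta(r)=1$ for all $r\ge1$. Indeed, $Y_r$ lies in a countable set determined by the past, and an independent copy of $Y_r$ almost surely does not. This well known observation settles absolute regularity, but says nothing about strong mixing.

\section{Strong mixing of neural autoregressions}
\subsection{Models with one lag}
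The first result needs neither independence nor contraction.

\begin{prop}\label{affine}
Let $(Y_t)_{t\in\Z}$ be a stationary real process such that $Y_0$ has no atom. Assume that $Y_t=A_tY_{t-1}+B_t$, where the random pairs $(A_t,B_t)$ take their values in a fixed countable set. Then $\alpha(r)=1/4$ for all $r\ge1$.
\end{prop}

\begin{thm}\label{one}
Assume \textbf{(B1)} with $p=1$, and let $f$ and $\M$ be ReLU networks. Exactly one of the following holds.
\begin{enumerate}
\item[\rm(i)] The law of $Y_0$ is purely atomic, and $\beta(r)\to0$.
\item[\rm(ii)] The law of $Y_0$ has no atom, and $\alpha(r)=1/4$ for all $r\ge1$.
\end{enumerate}
Case {\rm(ii)} holds whenever the maps $y\mapsto f(y)+\M(y)b$, where $b$ ranges over the atoms of $\xi_0$, are injective and have no common fixed point.
\end{thm}

\subsection{Models with several lags}
Atomic examples such as $f=0$ are trivially mixing. We exclude them by the usual design condition of nonparametric regression: the input $X_0$ has a Lebesgue density on $\R^p$.

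\begin{thm}\label{main}
Fix $p\ge1$, $\ba$ and the law of $\xi_0$ as in \textbf{(B2)}. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] For some ReLU network $f\in\lip(\ba)$, the input $X_0$ has a density and $(Y_t)$ is strongly mixing.
\item[\rm(ii)] For some bounded ReLU network $f\in\lip(\ba)$, the input $X_0$ has a density and $(Y_t)$ is geometrically strongly mixing.
\item[\rm(iii)] $a_p>e^{-H}$, and $a_k>0$ for some $k<p$.
\end{enumerate}
If {\rm(iii)} fails, then $\alpha(r)=1/4$ for all $r\ge1$ and every ReLU network $f\in\lip(\ba)$ for which $X_0$ has a density.
\end{thm}

The second condition in (iii) disappears for smooth functions.

\begin{thm}\label{smooth}
Fix $p\ge1$, $\ba$ and the law of $\xi_0$ as in \textbf{(B2)}.
\begin{enumerate}
\item[\rm(i)] If $a_p\le e^{-H}$, then $\alpha(r)=1/4$ for all $r\ge1$ and every $f\in\lip(\ba)$ for which $X_0$ has a density.
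\item[\rm(ii)] If $a_p>e^{-H}$, there is a bounded $C^\infty$ function $f\in\lip(\ba)$, depending only on its last argument, for which $X_0$ has a density and $(Y_t)$ is geometrically strongly mixing.
\end{enumerate}
\end{thm}

For a fair coin the threshold is $a_p=1/2$, the end of the range in \cite{An}. For instance, the coefficients $(a_1,a_2)=(0.01,0.51)$ allow a geometrically mixing ReLU model with an input density, while $(0,0.99)$ and $(0.49,0.5)$ do not.

\begin{rmrk}
Above the threshold, the theorems assert existence. They do not decide whether a given network is mixing, and the networks in the general construction are very large. We also leave open whether a two-lag ReLU model with $a_2\le e^{-H}$ can be mixing with a singular, non-atomic input law.
\end{rmrk}

\section{Application to explicit models}
\subsection{A mixing network driven by a die}
Let $\xi_0$ be uniform on $\{-6,-4,-2,0,2,4\}$, and consider
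\begin{equation}\label{die}
Y_t=\zeta\Big(\frac{|Y_{t-1}|+Y_{t-2}}{3}\Big)+\xi_t .
\end{equation}
Here $a_1=a_2=1/3$ and $e^{-H}=1/6$. Since $Y_t\in[-6,5]$, the argument of $\zeta$ stays in $[-2,4]$, where
\[ \zeta(x)=(x+2)_++2\sum_{i=-1}^{3}(-1)^i(x-i)_++(x-4)_+ .\]
The right side vanishes outside $[-2,4]$. With the four units $(\pm y_1)_+$, $(\pm y_2)_+$ as first layer, we see that (\ref{die}) is generated by an element of $\mathcal H_\sigma(2,7,4,1,45)$.

\begin{prop}\label{dieprop}
For the model (\ref{die}), $X_0$ has a density, $\beta(r)=1$ for all $r\ge1$, and $\rho(r)=\mathcal O(e^{-cr})$ for some $c>0$.
\end{prop}

Thus this process satisfies the exponential strong mixing assumption used in \cite{MS,KW2}, although no result that assumes absolute regularity applies to it.

\subsection{Non-mixing models}
In the first two examples, we consider a stationary solution with a non-atomic marginal law and countably valued innovations.
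\begin{enumerate}
\item[(i)] A threshold autoregression with one lag of $Y$ and countably valued covariates satisfies Proposition \ref{affine}. Hence $\alpha(r)=1/4$ for all $r$, whatever its slopes and thresholds.
\item[(ii)] For the GARCH(1,1) model $Y_t=v_t\xi_t$, $v_t^2=\omega+aY_{t-1}^2+bv_{t-1}^2$, with $\xi_0\neq0$ a.s., we have $Y_t^2=\xi_t^2\{\omega+(a+b/\xi_{t-1}^2)Y_{t-1}^2\}$. Proposition \ref{affine}, applied to $(Y_t^2)$, gives the same conclusion.
\item[(iii)] Fit a contractive one-lag ReLU network and resample its residuals. Given the data, the stationary bootstrap process is covered by Theorem \ref{one}. It is strongly mixing only when its law is purely atomic, even if the observed process is geometrically mixing.
\end{enumerate}

\section{Proofs of the main results}
\subsection{Proof of Proposition \ref{affine}}
The proof is a direct version of the fact that actions of amenable groups have non-trivial almost invariant sets \cite{CFW,Sc}. We produce these sets by the random hyperplane rounding of \cite{GW}.

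On $\{A_t=0\}$, $Y_t$ belongs to a countable set, so this event is null. Hence $Y_r\in\Gamma Y_0$ a.s. for some countable group $\Gamma$ of invertible affine maps of $\R$. Fix $\varepsilon>0$, and a finite set $\Gamma_0\subset\Gamma$ with $P(Y_r\in\Gamma_0Y_0)\ge1-\varepsilon$. The group $\Gamma$ is solvable, hence amenable. By F{\o}lner's criterion, there is a finite non-empty $F\subset\Gamma$ with $|F\gamma\,\triangle\,F|\le\varepsilon|F|$ for all $\gamma\in\Gamma_0$.

For $\delta>0$ and $y\in\R$, define a finitely supported unit vector $v_y\in\ell^2(\Z)$ by
\[ v_y(i)=\Big(\frac{1}{|F|}\#\{g\in F:\ gy\in[i\delta,(i+1)\delta)\}\Big)^{1/2}.\]
For $\gamma\in\Gamma_0$ we have $\|v_{\gamma y}-v_y\|^2\le\sum_i|v_{\gamma y}(i)^2-v_y(i)^2|\le\varepsilon$. Let $Y'$ be an independent copy of $Y_0$. As there is no atom, the finite sets $FY_0$ and $FY'$ are a.s. disjoint. So we can choose $\delta$ such that $v_{Y_0}\perp v_{Y'}$ with probability at least $1-\varepsilon$.

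Let $N=(N_i)_{i\in\Z}$ be i.i.d. standard Gaussian and independent of the rest, and set $\chi(y)=\mathrm{sign}\langle N,v_y\rangle$. For fixed $y,y'$, the probability that $\chi(y)\ne\chi(y')$ is the angle between $v_y$ and $v_{y'}$ divided by $\pi$. It is at most $\|v_y-v_{y'}\|/2$, and it equals $1/2$ for orthogonal vectors. Therefore
\[ \E[\chi(Y_0)\chi(Y_r)]\ge1-\sqrt\varepsilon-2\varepsilon,\qquad \E[\chi(Y_0)\chi(Y')]\le\varepsilon .\]
By stationarity, the difference of these expectations is $\E\,\mathrm{Cov}(\chi(Y_0),\chi(Y_r)\mid N)$, which is at most $4\alpha(r)$. Let $\varepsilon\to0$. \finpreuve

\subsection{Proof of Theorem \ref{one}}
Let $\pi$ be the law of $Y_0$. The transition kernel sends the atomic part of $\pi$ to an atomic measure of the same mass, which is dominated by $\pi$. So this atomic part is invariant. By uniqueness of the invariant probability, it is $0$ or $\pi$. If it is $0$, Proposition \ref{affine} gives (ii), because $f$ and $\M$ have finitely many affine pieces.

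If $\pi$ is purely atomic, the Markov property gives
\[ 2\beta(r)=\sum_{y,y'}|P(Y_0=y,Y_r=y')-\pi(y)\pi(y')|.\]
Each term tends to zero, since a stationary function of an i.i.d. sequence is mixing in the sense of ergodic theory. Scheff\'e's lemma gives (i).

Finally, suppose that the maps $T_b=f+b\M$ are injective and that $\pi$ has atoms. Let $D$ be the finite set of atoms of maximal mass. The equation $\pi(y)=\sum_bP(\xi_0=b)\pi(T_b^{-1}\{y\})$ forces $D\subset T_bD$ for each $b$, so $T_b$ permutes $D$. Thus each $T_b$ preserves $\sum_{y,y'\in D}|y-y'|$. By \textbf{(B1)}, this sum must be zero, and $D$ consists of a common fixed point. \finpreuve

\subsection{Proof of the negative parts of Theorems \ref{main} and \ref{smooth}}
Let $f\in\lip(\ba)$, and suppose that $X_0$ has a density $\pi$. We have $X_1=T_{\xi_0}(X_0)$, where $T_b(x)=(f(x)+b,x_1,\ldots,x_{p-1})$. The Jacobian of $T_b$ is $J=|\partial_pf|\le a_p$. By the area formula, $T_b$ maps the set where $J$ is zero or undefined to a null set. Since $X_1$ has a density, $J(X_0)>0$ a.s., and in particular $a_p>0$.

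The same formula shows that the conditional law of $(\xi_0,X_0)$ given $X_1$ is discrete, and gives to the realized value the mass
\[ m=\frac{P(\xi_0)\,\pi(X_0)}{J(X_0)\,\pi(X_1)}\in(0,1].\]
Thus
\[ \Delta:=\log\pi(X_1)-\log\pi(X_0)\ \ge\ \log P(\xi_0)+\log(1/a_p)+\log(1/m).\]
In particular, $\Delta$ is bounded below. If $\log\pi$ is truncated at $\pm n$, the corresponding difference has mean zero by stationarity, and is at least $\min(\Delta,0)$. Fatou's lemma gives $\E\Delta\le0$, whence
\[ H\ \ge\ \log(1/a_p)+\E\log(1/m).\]
If $a_p\le e^{-H}$, then $m=1$ a.s., so $X_0$ is a.s. a function of $X_1$. By iteration, the non-atomic variable $Y_0$ is a.s. a function of $X_{r+p}=(Y_{r+p-1},\ldots,Y_r)$. Hence $\alpha(r)=1/4$, which proves Theorem \ref{smooth}(i).

If $a_k=0$ for all $k<p$ and $f$ is a ReLU network, then $(Y_{pt})_{t\in\Z}$ satisfies Proposition \ref{affine}, and again $\alpha(r)=1/4$ for all $r$. This proves the last assertion of Theorem \ref{main}, and therefore (i)$\Rightarrow$(iii). The implication (ii)$\Rightarrow$(i) is trivial. \finpreuve

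The positive parts take three steps. We first find random contractions with a spectral gap, then drive them by the prescribed innovations, and finally write the result in the form (\ref{model}).

\subsection{Two families of contractions with a spectral gap}
To a finite list $\G$ of maps $g:[0,1]^p\to[0,1]$, associate the Markov operator
\[ P_\G\varphi(u)=\frac1{|\G|}\sum_{g\in\G}\varphi(g(u),u_1,\ldots,u_{p-1}).\]
We say that $\G$ \emph{has a gap} if Lebesgue measure is invariant for $P_\G$ and $\|P_\G^p\|_0<1$.

Our first family is a folded and contracted version of the expanders of Margulis \cite{Ma} and Gabber and Galil \cite{GG}. The passage to projective space is the usual argument for relative property (T), see \cite{Bu}.

\begin{lem}\label{gap1}
Let $1\le k<p$ and let $q\ge2$ be an integer. The list of maps
\[ g_{s,j}(u)=\zeta\Big(\frac{\zeta(su_k+u_p)+2j}{q}\Big),\qquad s\in\{-1,1\},\quad 0\le j<q,\]
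has a gap. These maps are piecewise affine, and $1/q$-Lipschitz in each of $u_k$ and $u_p$.
\end{lem}

\noindent\emph{Proof.} The last assertion is clear. Lift a function $\varphi$ on $[0,1]^p$ to the torus $(\R/2\Z)^p$ by $\Phi(x)=\varphi(\zeta(x_1),\ldots,\zeta(x_p))$. For the normalized Haar measure, lifting preserves integrals and $L^2$ norms. On the torus, define
\[ \widetilde P\Phi(x)=\frac1{2q}\sum_{s,j}\Phi\Big(\frac{sx_k+x_p+2j}{q},x_1,\ldots,x_{p-1}\Big).\]
If $\Phi$ is a lift, then $z\mapsto\sum_j\Phi((z+2j)/q,x_1,\ldots,x_{p-1})$ is even and $2$-periodic, so it depends only on $\zeta(z)$. Hence $\widetilde P\Phi=P_\G\varphi$ on $[0,1]^p$. Thanks to the sum over $s$, $\widetilde P\Phi$ is even in each coordinate. It is therefore the lift of $P_\G\varphi$, and it suffices to study $\widetilde P$.

Consider the invertible linear maps
\[ Rl=(l_2,\ldots,l_p,l_1/q),\qquad El=l+l_p\mathbf e_k,\]
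where $\mathbf e_k$ is the $k$th basis vector. The characters $\chi_l(x)=\exp(i\pi\, l\cdot x)$, $l\in\Z^p$, satisfy
\[ \widetilde P\chi_l=\tfrac12\,\mathbf 1_{\{q\text{ divides }l_1\}}\,(\chi_{ERl}+\chi_{E^{-1}Rl}).\]
So $\widetilde P$ preserves integrals. Let $R$ and $E$ act on $\ell^2(\mathbb Q^p\setminus\{0\})$ by permuting the basis vectors, and set $T=\frac12(E+E^{-1})R$. On the non-zero frequencies, the matrix of $\widetilde P$ is non-negative and entrywise at most that of $T$. It remains to show that $\|T^p\|<1$.

Otherwise there are unit vectors $v_n$ with $\|T^iv_n\|\to1$ for $0\le i\le p$. By the parallelogram law,
\[ \|T^iv_n-E^{s}R\,T^{i-1}v_n\|\to0\qquad(1\le i\le p,\ s=\pm1).\]
Map the measures $|T^iv_n|^2$ to the real projective space, which is compact. Along a subsequence, they converge weakly to probabilities $\mu_i$ with $\mu_i=ER\mu_{i-1}=E^{-1}R\mu_{i-1}$. Hence $R\mu_{i-1}$ is invariant under $E^2$.

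The function $\vartheta(l)=|l_p|/\|l\|$ satisfies $\vartheta(E^{2n}l)\to0$ for every $l\ne0$. By dominated convergence, $R\mu_{i-1}$ is carried by $\{l_p=0\}$, where $E$ is the identity. Thus $\mu_i=R^i\mu_0$, and this measure is carried by $\{l_p=0\}$ for $1\le i\le p$. Since $(R^il)_p=l_i/q$, the probability $\mu_0$ is carried by $\{l_1=\cdots=l_p=0\}$, which is empty in projective space. This is a contradiction. \finpreuve

The second family is needed only for Theorem \ref{smooth}(ii). It rests on the following theorem of Bourgain and Yehudayoff \cite{BY}, see also \cite[Section 1.3.3]{BIS}. \emph{For a compact interval $I$, there are $c>0$ and finitely many increasing M\"obius maps $\psi_i:I_i\to I$, $1\le i\le m$, defined on compact subintervals of $I$, such that}
\begin{equation}\label{BYeq}
\Big|\bigcup_i\psi_i(A\cap I_i)\Big|\ge(1+c)|A|\quad\text{for all measurable }A\subset I\text{ with }|A|\le|I|/2 .
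\end{equation}

\begin{lem}\label{gap2}
For $p=1$ and every $a>0$, some finite list of $a$-Lipschitz $C^\infty$ maps has a gap.
\end{lem}

\noindent\emph{Proof.} Take $I=[1/3,2/3]$, and extend each $\psi_i$ to an increasing $C^\infty$ diffeomorphism of $[0,1]$. For $m'$ large, $\omega=\mathrm{id}+\frac1{m'}\sum_{i=1}^m(\mathrm{id}-\psi_i^{-1})$ is also such a diffeomorphism. Append to the list $(\psi_i)$ the identity and $m'$ copies of $\omega^{-1}$. The average of the inverses is now the identity. So the operator $D$ that averages the functions $\varphi\circ\psi_i$ leaves Lebesgue measure invariant. The same holds for
\[ C\varphi(u)=\frac1q\sum_{j=0}^{q-1}\varphi\Big(\frac{u+j}q\Big).\]
For $q\ge6$ large, the maps $u\mapsto\psi_i((u+j)/q)$ are $a$-Lipschitz. Their Markov operator is $CD$.

Suppose that real $\varphi_n$ have integral zero and norm one, and that $\|CD\varphi_n\|_2\to1$. The average over $i$ of $\|\varphi_n\circ\psi_i-D\varphi_n\|_2^2$ is $1-\|D\varphi_n\|_2^2$, which tends to zero. Since the identity is in the list, $\varphi_n\circ\psi_i-\varphi_n\to0$ and $D\varphi_n-\varphi_n\to0$ in $L^2$. In particular $\|C\varphi_n\|_2\to1$.

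Let $c_n$ be a median of $\varphi_n$ on $I$; this sequence is bounded. Since the $\psi_i$ are Lipschitz, (\ref{BYeq}) gives a constant $c'$ with $|A|\le c'\sum_i|\{x\in A\cap I_i:\psi_i(x)\notin A\}|$. Integrate this inequality over the upper level sets in $I$ of $w=(\pm(\varphi_n-c_n))_+^2$. By the Cauchy--Schwarz inequality,
\[ \int_Iw\le c'\sum_i\int_{I_i}|w\circ\psi_i-w|\longrightarrow0 .\]
So $\varphi_n-c_n\to0$ in $L^2(I)$.

On the other hand, $\|C\varphi_n\|_2\to1$ implies, as for $D$, that $\varphi_n((\cdot+j)/q)-C\varphi_n\to0$ for every $j$. Choosing $j$ with $[j/q,(j+1)/q]\subset I$, we get $C\varphi_n-c_n\to0$ in $L^2$. This is impossible, because $C\varphi_n$ has integral zero and norm tending to one. \finpreuve

\subsection{Driving the contractions by the prescribed innovations}
The next lemma is where the entropy is used. It combines the extraction of uniform digits from words of equal probability \cite{El} with the marker method of \cite{KS}. The rule must have a finite memory, so it is sometimes left without digits, and it must contract at those times too. The gap compensates for these steps.

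\begin{lem}\label{drive}
Assume \textbf{(B2)} and $a:=a_p>e^{-H}$. Let $\G\subset\lip(\ba)$ have a gap. There are $W\ge1$ and maps $g_w:[0,1]^p\to[0,1]$, $w\in\A^W$, with the following properties. Each $g_w$ belongs to $\G$, or is an affine function of $u_p$ with slope in $(0,a]$. For the $[0,1]$-valued solution of
\[ U_t=g_{(\xi_{t-1},\ldots,\xi_{t-W})}(U_{t-1},\ldots,U_{t-p}),\qquad t\in\Z,\]
the vector $Z_t=(U_t,\ldots,U_{t-p+1})$ has a density, and $(\xi_t,U_t)_{t\in\Z}$ is geometrically strongly mixing.
\end{lem}

\noindent\emph{Proof.} Fix $\varrho\in(0,1)$ with $\|P_\G^p\|_0\le\varrho$. Let $n=p(\nu+1)$, where the integer $\nu$ will be large.

\medskip

\emph{Step 1: programs.} Set $Q=\lceil a^{-\nu}\rceil\ge2$. A program is a sequence of $n$ maps, indexed by $(j_1,\ldots,j_p)\in\{0,\ldots,Q-1\}^p$ and $(g_1,\ldots,g_p)\in\G^p$. It consists of $\nu$ rounds of the $p$ maps
\[ u\mapsto c_i+Q^{-1/\nu}(u_p-c_i),\qquad c_i=j_i/(Q-1),\quad i=1,\ldots,p,\]
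followed by $g_1,\ldots,g_p$. The $\nu$ rounds replace each coordinate $x$ of the state by $(x+j_i)/Q$, with a separate digit $j_i$ for each coordinate.

A uniformly chosen program therefore preserves Lebesgue measure. Its action $\mathcal L_1$ on densities satisfies $\mathcal L_11=1$ and $\|\mathcal L_1\|_0\le\varrho$. There are $K=(Q|\G|)^p$ programs, and $n^{-1}\log K\to\log(1/a)<H$.

We also use the \emph{default} map $u\mapsto au_p$. Its action $\mathcal L_0$ on densities preserves integrals and has norm $a^{-1/2}$ on $L^2$.

\medskip

\emph{Step 2: groups of words.} Fix a letter $b\in\A$. Since $H>0$, we have $P(b)<1$. A \emph{marker} is a run of $m=\lfloor\sqrt n\rfloor$ letters $b$. Sort the words of length $n$ without a marker into classes, according to their first $m$ letters, their last $m$ letters and the number of occurrences of each letter. There are at most $|\A|^{2m}(n+1)^{|\A|}=e^{o(n)}$ classes, and the words of one class have equal probability.

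Divide each class into \emph{groups} of $K$ words, leaving fewer than $K$ words over. Label the words of each group by the $K$ programs. Let $\varepsilon_n$ be the probability that $(\xi_1,\ldots,\xi_n)$ is in no group. For a fixed $H'$ with $\log(1/a)<H'<H$,
\[ \varepsilon_n\le nP(b)^m+P\Big(\prod_{t=1}^nP(\xi_t)>e^{-nH'}\Big)+e^{o(n)}Ke^{-nH'}=o(1/n),\]
where Hoeffding's inequality bounds the middle term.

\medskip

\emph{Step 3: the rule.} Let $A_t\ge0$ be the time elapsed at $t$ since the most recent end of a marker. Call $t$ \emph{active} if $A_t\in\{n,2n,\ldots,Jn\}$ and the block $(\xi_{t-n+1},\ldots,\xi_t)$ belongs to a group. Here $J$ is an integer chosen below. Two active times differ by at least $n$: otherwise they would have the same most recent marker, and their difference would be a multiple of $n$.

If $t$ is active, run the program that labels its block at the steps $t+1,\ldots,t+n$. At all other steps, use the default map. The map used at step $t$ is then a function of $(\xi_{t-1},\ldots,\xi_{t-W})$, with $W=(J+2)n$. All the maps are in $\lip(\ba)$, so the solution $U_t$ exists, is unique, and is a function of $(\xi_s)_{s<t}$.

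The numbers $p_i=P(A_0=i)$ are non-increasing and sum to one, and $p_0=P(b)^m$. Hence $1-np_0\le n\sum_{j\ge1}p_{jn}\le1$. Choose $J$ with $n\sum_{j=1}^Jp_{jn}\ge1-2np_0$. The event $\{A_0=jn\}$ implies $\{A_{-n}=(j-1)n\}$, which is independent of the block ending at $0$. So the probability $\kappa$ that a given step belongs to a program satisfies
\[ \kappa=nP(0\text{ is active})\ge1-2np_0-\varepsilon_n(1+np_0)=1-o(1/n).\]

Put $\lambda_t=n^{-1}\log\varrho$ if step $t$ belongs to a program, and $\lambda_t=\frac12\log(1/a)$ otherwise. Then
\[ \E\lambda_t=\frac\kappa n\log\varrho+\frac{1-\kappa}2\log(1/a)<0\]
for $n$ large. Fix such an $n$, and set $\Lambda(s,t)=\sum_{s<i\le t}\lambda_i$. The bounded sequence $(\lambda_t)$ splits into $W$ i.i.d. subsequences. By Hoeffding's inequality, there are $c,C>0$ such that
\begin{equation}\label{LD}
P\big(\Lambda(s,t)>-c(t-s)\big)\le Ce^{-c(t-s)}\qquad(s<t).
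\end{equation}

\medskip

\emph{Step 4: the density.} Let $\Sk$ be the $\sigma$-field generated by the set of active times, the groups of their blocks, and the letters outside these blocks. Replace the word in one active block by another word of its group. This creates and destroys no marker, because both words are free of markers and have the same first and last $m$ letters. So it changes neither the data generating $\Sk$ nor the other labels. The two words also have the same probability. Thus any permutation of the labels at a given active time preserves the law of the innovations and fixes $\Sk$. It follows that, \emph{given $\Sk$, the labels at the active times are independent and uniform.}

Call $t$ a \emph{cut} if there is no active $s$ with $s<t<s+n$. Any $n$ consecutive integers contain a cut. Between consecutive cuts, the state undergoes one default step or one whole program. Given $\Sk$, the state observed at the cuts is therefore a Markov chain. Its action $\mathcal L_{s,t}$ on densities, between cuts $s\le t$, is a product of factors $\mathcal L_0$ and $\mathcal L_1$. Both preserve integrals, so
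\begin{equation}\label{prod}
\|\mathcal L_{s,t}\|_0\le e^{\Lambda(s,t)} .
\end{equation}
Since $\mathcal L_11=1$, telescoping gives
\[ \mathcal L_{s,t}1=1+\sum_{\substack{s<i\le t\\ i\text{ a default step}}}\mathcal L_{i,t}(\mathcal L_01-1).\]
By (\ref{LD}) and (\ref{prod}), almost surely this converges in $L^2$ as $s\to-\infty$, to a limit $h_t$ with
\begin{equation}\label{dens}
\|h_t\|_2\le1+a^{-1/2}\sum_{i\le t}e^{\Lambda(i,t)} .
\end{equation}
By contraction, the chain started at time $s$ from a uniform point converges pathwise to $Z_t$. So $h_t$ is the conditional density of $Z_t$ given $\Sk$, on the event that $t$ is a cut.

That event has positive probability, so the law of $Z_t$ has a non-zero absolutely continuous part. To see that it has no singular part, note that every single map that we use sends absolutely continuous laws of the state to absolutely continuous laws. This is clear for the affine maps. For $g\in\G$, it follows from the invariance of Lebesgue measure under $P_\G$. Any $Z_t$ is the image of the state at the last cut by one of finitely many compositions of such maps. Hence $Z_t$ has a density.

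\medskip

\emph{Step 5: mixing.} Let $r>W+2n$. Let $A$ be an event determined by $(\xi_t)_{t\le0}$, and $B$ an event determined by $(\xi_t,U_t)_{t\ge r}$. Let $s$ be the first cut with $s\ge W$, and $s'$ the last cut with $s'<r$. Restart the recursion at time $s$ from an independent uniform point of $[0,1]^p$, keeping the same innovations. Let $\widetilde B$ be the event $B$ for the restarted process. The time $s$ and all later maps depend only on $(\xi_t)_{t\ge1}$, so $\widetilde B$ is independent of $A$.

Given $\Sk$, the pair $(\mathbf 1_A,Z_s)$ depends only on the labels at active times before $s$. The transition from $s$ to $s'$ depends only on the labels at active times in $[s,s')$. The event $B$ depends only on $Z_{s'}$ and the remaining labels. The measure $P(A,Z_s\in\cdot\mid\Sk)$ has a density $h_A$ with $0\le h_A\le h_s$. By the independence of the labels and (\ref{prod}),
\[ \big|P(A\cap B\mid\Sk)-P(A\cap\widetilde B\mid\Sk)\big|\le\Big\|\mathcal L_{s,s'}\Big(h_A-\int h_A\Big)\Big\|_1\le e^{\Lambda(s,s')}\|h_s\|_2 .\]
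We have $s\le W+n$ and $r-s'\le n$. By (\ref{dens}), the right side is at most
\[ R_r:=C'\sum_{i\le W+n}e^{\Lambda(i,r)}\]
for a constant $C'$. Applying this also with $A$ replaced by the whole space, we obtain
\[ |P(A\cap B)-P(A)P(B)|\le2\,\E\min(1,R_r).\]
By (\ref{LD}) and a union bound over $i$, $R_r=\mathcal O(e^{-cr})$ outside an event of probability $\mathcal O(e^{-cr})$. The lemma follows. \finpreuve

\subsection{Proof of the positive parts of Theorems \ref{main} and \ref{smooth}}
Assume (iii) of Theorem \ref{main}, and fix $k<p$ with $a_k>0$. We construct a function $f$ of the lags $k$ and $p$ only.

We may assume that $d=\gcd(k,p)$ equals $1$. Indeed, for such an $f$, the $d$ subsequences $(Y_{dt+i})_{t\in\Z}$ are independent copies of the model with lags $k/d$ and $p/d$. The input is then made of $d$ independent inputs of that model, and strong mixing coefficients are subadditive over independent processes \cite[Section 5]{Br}.

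Apply Lemma \ref{drive} to the list of Lemma \ref{gap1}, with $1/q\le\min(a_k,a_p)$. The maps $g_w$ are piecewise affine functions of $(u_k,u_p)$. We store the recent innovations in the leading digits of $Y_t$, and the process $U$ at a finer scale.

Choose $D\ge0$ such that every integer larger than $D$ has the form $ik+jp$ with $i,j\ge0$. Let $\I$ be the set of integers of this form in $[0,D+W]$, and put
\[ w_t=(\xi_{t-i})_{i\in\I},\qquad V_t=U_{t-D}.\]
Each $i\in\I\setminus\{0\}$ satisfies $i-k\in\I$ or $i-p\in\I$. For $w,w'\in\A^\I$, define $w*w'\in\A^{\I\setminus\{0\}}$ by $(w*w')_i=w_{i-k}$ if $i-k\in\I$, and $(w*w')_i=w'_{i-p}$ otherwise. Then $(w_{t-k}*w_{t-p})_i=\xi_{t-i}$. Write $g_{w*w'}$ for the map of Lemma \ref{drive} indexed by the entries $D+1,\ldots,D+W$ of $w*w'$. Thus
\[ V_t=g_{w_{t-k}*w_{t-p}}(V_{t-k},V_{t-p}).\]

For $\varepsilon,\delta>0$, let $c(w)=\sum_{i\in\I}\varepsilon^iw_i$ and $\mathcal E=\bigcup_w(c(w)+\delta[0,1])$. Define $f_0$ on $\mathcal E\times\mathcal E$ by
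\begin{equation}\label{f0}
f_0\big(c(w)+\delta u,\ c(w')+\delta v\big)=\sum_{i\in\I\setminus\{0\}}\varepsilon^i(w*w')_i+\delta\,g_{w*w'}(u,v).
\end{equation}
Suppose that $w$ or $w'$ is changed, and that the first changed entry has index $i$. For small $\varepsilon$, its code $c(\cdot)$ moves by at least $c_1\varepsilon^i$, and the sum in (\ref{f0}) moves by at most $c_2\varepsilon^{i+1}$. Here $c_1,c_2>0$ depend only on $\A$. Take $\delta=\varepsilon^{D+W+1}\le\varepsilon^{i+1}$. For small $\varepsilon$, the intervals forming $\mathcal E$ are then disjoint, so $f_0$ is well defined. When one argument of $f_0$ moves to another interval, the difference quotient is at most
\[ \frac{(c_2+1)\varepsilon}{c_1-\varepsilon}\le\min(a_k,a_p).\]
When it moves within an interval, the quotient is at most $a_k$ for the first argument and $a_p$ for the second. As $\mathcal E\times\mathcal E$ is a product set, $f_0$ has Lipschitz coefficients $(a_k,a_p)$.

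Extend $f_0$ by the truncated McShane formula
\[ f(y)=\min\Big\{\max f_0,\ \min_{(z,z')\in\mathcal E\times\mathcal E}\big[f_0(z,z')+a_k|y_k-z|+a_p|y_p-z'|\big]\Big\}.\]
This function is bounded, belongs to $\lip(\ba)$, and agrees with $f_0$ when $y_k,y_p\in\mathcal E$. The set $\mathcal E\times\mathcal E$ is a finite union of compact convex polygons on which $f_0$ is affine. The minimum over one polygon is a convex polyhedral function of $y$, that is, a finite maximum of affine functions. So $f$ is a ReLU network.

By (\ref{f0}), $Y_t=c(w_t)+\delta V_t$ satisfies $Y_t=f(X_t)+\xi_t$, and is therefore the stationary solution. It is a function of a finite window of $(\xi_t,U_t)$, so it is geometrically strongly mixing. Its input is $\delta(V_{t-1},\ldots,V_{t-p})$ plus a finitely valued vector, so it has a density. This proves (iii)$\Rightarrow$(ii), and completes the proof of Theorem \ref{main}.

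\medskip

For Theorem \ref{smooth}(ii), the same reduction to independent subsequences lets us take $p=1$. Choose $a\in(e^{-H},a_1)$, and apply Lemma \ref{drive} with this coefficient to the list of Lemma \ref{gap2}. Use the one-variable form of (\ref{f0}), with $D=0$ and $\I=\{0,\ldots,W\}$:
\[ f_0(c(w)+\delta u)=\sum_{i=1}^W\varepsilon^iw_{i-1}+\delta\,g_{(w_0,\ldots,w_{W-1})}(u).\]
For small $\varepsilon$, this function is $a$-Lipschitz on $\mathcal E$, and it is $C^\infty$ on each of the finitely many intervals of $\mathcal E$. Prolong it smoothly a little beyond each interval, join the pieces by segments, continue by constants, and round the corners outside $\mathcal E$. Since $a<a_1$, the result can be taken $a_1$-Lipschitz. The stationary solution is again $c(w_t)+\delta U_t$, and we conclude as above. \finpreuve

\subsection{Proof of Proposition \ref{dieprop}}
Write $\xi_t=2j_t-3(1-b_t)$, where $j_t\in\{0,1,2\}$ and $b_t\in\{-1,1\}$ are independent and uniform. Set $F_t=Y_t-\xi_t\in[0,1]$ and
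\[ V_t=\zeta(Y_t/3)=\zeta\big((F_t+2j_t)/3\big).\]
Let $e_t=1$ if $j_t\le1$, and $e_t=-1$ if $j_t=2$. Then $|Y_t|=b_tY_t$ and $Y_t/3\equiv e_tV_t$ modulo $2$. With $s_t=b_{t-1}e_{t-1}e_{t-2}$, equation (\ref{die}) becomes
\[ F_t=\zeta(s_tV_{t-1}+V_{t-2}),\qquad V_t=g_{s_t,j_t}(V_{t-1},V_{t-2}),\]
where $\G=(g_{s,j})$ is the list of Lemma \ref{gap1} for $(k,p,q)=(1,2,3)$.

Given $(j_t)_{t\in\Z}$, the signs $s_t$ are independent and uniform. So the pairs $\omega_t=(s_t,j_t)$ are i.i.d. and uniform. By contraction, $Z_t=(V_t,V_{t-1})$ is a function of $(\omega_s)_{s\le t}$. It is the stationary Markov chain with operator $P_\G$, and its law is uniform on $[0,1]^2$. The vector $(Y_t,Y_{t-1})$ is one of finitely many invertible affine images of $Z_t$. Hence it has a density, and $\beta(r)=1$ by Section 3.

Since $b_t=s_{t+1}e_te_{t-1}$, $Y_t$ is a function of $(Z_{t-1},\omega_{t-1},\omega_t,\omega_{t+1})$. Thus $(Y_t)_{t\le0}$ is determined by $(\omega_t)_{t\le1}$, while $(Y_t)_{t\ge r}$ is determined by $Z_{r-2}$ and $(\omega_t)_{t\ge r-1}$. For $r\ge3$, the Markov property gives
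\[ \rho(r)\le\|P_\G^{r-3}\|_0\le\|P_\G^2\|_0^{\lfloor(r-3)/2\rfloor},\]
and Lemma \ref{gap1} completes the proof. \finpreuve

\begin{thebibliography}{99}\small
\bibitem{An} D.~W.~K. Andrews. Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.} 21 (1984), 930--934.
\bibitem{BQ} Y. Benoist and J.-F. Quint. On the regularity of stationary measures. \emph{Israel J. Math.} 226 (2018), 1--14.
\bibitem{Bo} J. Bourgain. Finitely supported measures on $SL_2(\R)$ which are absolutely continuous at infinity. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2050, Springer, 2012.
\bibitem{BY} J. Bourgain and A. Yehudayoff. Expansion in $SL_2(\R)$ and monotone expanders. \emph{Geom. Funct. Anal.} 23 (2013), 1--41.
\bibitem{BIS} R. Boutonnet, A. Ioana and A. Salehi Golsefidy. Local spectral gap in simple Lie groups and applications. \emph{Invent. Math.} 208 (2017); arXiv:1503.06473.
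\bibitem{Br} R.~C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2 (2005), 107--144.
\bibitem{Bu} M. Burger. Kazhdan constants for $SL(3,\Z)$. \emph{J. Reine Angew. Math.} 413 (1991), 36--67.
\bibitem{CFW} A. Connes, J. Feldman and B. Weiss. An amenable equivalence relation is generated by a single transformation. \emph{Ergodic Theory Dynam. Systems} 1 (1981), 431--450.
\bibitem{DL} P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Process. Appl.} 84 (1999), 313--342.
\bibitem{DN} P. Doukhan and M.~H. Neumann. The notion of $\psi$-weak dependence and its applications to bootstrapping time series. \emph{Probab. Surv.} 5 (2008), 146--168.
\bibitem{DW} P. Doukhan and O. Wintenberger. Weakly dependent chains with infinite memory. \emph{Stochastic Process. Appl.} 118 (2008), 1997--2013.
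\bibitem{El} P. Elias. The efficient construction of an unbiased random sequence. \emph{Ann. Math. Statist.} 43 (1972), 865--870.
\bibitem{FKMN} J. Franke, J.-P. Kreiss, E. Mammen and M.~H. Neumann. Properties of the nonparametric autoregressive bootstrap. \emph{J. Time Ser. Anal.} 23 (2002), 555--585.
\bibitem{GG} O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. \emph{J. Comput. System Sci.} 22 (1981), 407--420.
\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM} 42 (1995), 1115--1145.
\bibitem{KS} M. Keane and M. Smorodinsky. A class of finitary codes. \emph{Israel J. Math.} 26 (1977), 352--371.
\bibitem{KW} W. Kengne and M. Wade. Deep learning for $\psi$-weakly dependent processes. arXiv:2302.00333, 2023.
\bibitem{KW2} W. Kengne and M. Wade. A general framework for deep learning. arXiv:2512.23425, 2025.
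\bibitem{KFK} D. Kurisu, R. Fukami and Y. Koike. Adaptive deep learning for nonlinear time series models. \emph{Bernoulli} 31 (2025).
\bibitem{MS} M. Ma and A. Safikhani. Theoretical analysis of deep neural networks for temporally dependent observations. arXiv:2210.11530, 2022.
\bibitem{Ma} G.~A. Margulis. Explicit constructions of expanders. \emph{Problemy Peredachi Informatsii} 9(4) (1973), 71--80.
\bibitem{Sc} K. Schmidt. Amenability, Kazhdan's property T, strong ergodicity and invariant means for ergodic group-actions. \emph{Ergodic Theory Dynam. Systems} 1 (1981), 223--236.
\end{thebibliography}
\end{document}
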